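\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$}

\begin{document}

\title{The Minimum Level of Service for Flocking under Reciprocal Communication Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without communication failures, a Cucker--Smale system flocks whenever its positive, non-increasing, Lipschitz kernel is non-integrable. We determine how much communication is needed for this to remain true when failures are reciprocal, i.e. when opposite links have uniformly comparable weights. To any measurable symmetric pattern of guaranteed service we associate a number $\nu$, which counts how often the network becomes connected per unit of logarithmic time. Flocking holds for all non-integrable kernels, and all reciprocal weights bounded below by a positive multiple of the pattern, if and only if $\nu=+\infty$. When the number $N\geq3$ of agents and the reciprocity constant are fixed, we compute the optimal finite threshold on $\nu$: for symmetric weights it is $1/\log\sec(\pi/N)$. Without reciprocity, Persistent Excitation on windows of unbounded length does not ensure flocking for all $N$ and all non-integrable kernels, however slowly the windows grow.
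\end{abstract}

Cooperative multi-agent systems describe groups in which each member steers towards the members it can observe. Their reference second-order model is the one of Cucker and Smale \cite{CS}. When links may fail, it reads
\begin{equation}\label{e-CS}
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j\neq i}M_{ij}(t)\,\phi(|x_i-x_j|)\,(v_j-v_i),
\end{equation}
for $N\geq2$ agents with positions and velocities $x_i,v_i\in\R^d$. Throughout the article we assume the following:
\begin{description}
\item[(H1)] The \emph{kernel} $\phi:[0,+\infty)\to(0,+\infty)$ is Lipschitz and non-increasing.
\item[(H2)] The \emph{weights} $M_{ij}:[0,+\infty)\to[0,1]$, $i\neq j$, are measurable.
\end{description}
Set $\D_X:=\max_{ij}|x_i-x_j|$ and $\D_V:=\max_{ij}|v_i-v_j|$. A solution \emph{flocks} if $\D_X$ is bounded and the velocities converge to a common limit.

For $M_{ij}\equiv1$, all solutions flock as soon as the kernel is \emph{non-integrable}, i.e. $\int_0^{+\infty}\phi=+\infty$, see \cite{HL}. Ancona, Bentaibi and Rossi \cite[Theorem 2]{ABR} proved that this remains true under Persistent Excitation (PE): there exist $T,\mu>0$ with $\int_t^{t+T}M_{ij}\geq\mu$ for all $t\geq0$ and $i\neq j$. They also treated a weaker scrambling condition, and they asked for the theoretical minimum level of service that ensures consensus or flocking. We study their question for flocking, in the form suggested by their theorem: \emph{under which failures does non-integrability of the kernel still imply flocking?}

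The conditions closest to this question are sufficient ones. They use windows of fixed length and in general ask more of the kernel. Bonnet and Flayac \cite{BF} consider symmetric weights with persistent algebraic connectivity, and kernels decaying no faster than $r^{-\beta}$ with $\beta<1/2$. On directed graphs, the results of \cite{CCP1,ABR2} need non-integrability of a power of $\phi$, given by the depth of the graph. In \cite{CCP2} the service per window may decay polynomially, at the price of a stronger condition on the kernel. Independent random failures are treated in \cite{CDMS}.

For first-order systems, a complete answer is known when interactions are reciprocal in the following sense.

\begin{definition}[Reciprocity]
Let $K\geq1$. The weights are $K$-reciprocal if $M_{ij}\leq KM_{ji}$ a.e., for all $i\neq j$. They are reciprocal if this holds for some $K$.
\end{definition}

Hendrickx and Tsitsiklis \cite{HT} proved that a linear reciprocal system reaches consensus from all initial data if and only if the links with $\int_0^{+\infty}M_{ij}=+\infty$ form a connected graph. For flocking this is not enough, because distances grow while the agents wait for a connection. The timing of the links then matters, and we measure it as follows. A \emph{cut} is a nonempty proper subset $S$ of $\{1,\ldots,N\}$. Given a time interval $I$, set
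$$M_S(t):=\sum_{i\in S,\,j\notin S}M_{ij}(t),\qquad \sigma_M(I):=\min_{S\text{ cut}}\int_IM_S(t)\,dt.$$

\begin{definition}[Connectivity frequency]
For $s,\delta>0$ and $L>1$, let $n_M(s,L,\delta)$ be the largest number of intervals $I\subset[s,Ls]$ with disjoint interiors and $\sigma_M(I)\geq\delta s$. We call such intervals rounds. The connectivity frequency of $M$ is
$$\nu(M):=\sup_{L>1,\ \delta>0}\ \liminf_{s\to+\infty}\frac{n_M(s,L,\delta)}{\log L}\in[0,+\infty].$$
\end{definition}

In a round, every cut is served for a time proportional to the age of the system. The links in use may change from one round to the next. The number $\nu(M)$ counts rounds per unit of $\log t$.

We describe a guaranteed service by a \emph{pattern}, that is any family $m$ of measurable functions $m_{ij}=m_{ji}:[0,+\infty)\to[0,1]$. The weights $M$ are \emph{admissible} for $m$ if they are reciprocal and $M_{ij}\geq c\,m_{ij}$ a.e., for some $c>0$ and all $i\neq j$. Allowing the factor $c$ is natural, since constants can be moved from the weights to the kernel. Our first main result characterizes the patterns that ensure flocking.

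\begin{theorem}\label{t-main}
Let $N\geq2$ and let $m$ be a pattern.
\begin{enumerate}
\item If $\nu(m)=+\infty$, then all solutions of \eqref{e-CS} flock, for all admissible weights, all non-integrable kernels and all $d\geq1$.
\item If $\nu(m)<+\infty$, then there exist admissible weights, a non-integrable kernel and a solution of \eqref{e-CS} with $d=1$ for which $\D_X$ is unbounded.
\end{enumerate}
\end{theorem}

No structure is imposed on the pattern. The condition $\nu=+\infty$ is much weaker than PE. It holds, for instance, if the links have long-time averages and those with positive average form a connected graph (see Proposition \ref{p-examples}).

The weights built in the second statement may use links on which $m$ vanishes, and their reciprocity constant depends on $m$. This dependence cannot be avoided: for fixed $K$, a finite frequency is enough. To state the optimal one, let $q_k:=K^{-\min\{k-1,N-k\}}$ for $k=1,\ldots,N$, and define a linear map on $\R^{N-1}$ by
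\begin{equation}\label{e-J}
(JG)_k:=\frac{q_{k+1}G_{k-1}+q_kG_{k+1}}{q_k+q_{k+1}},\qquad\text{with } G_0=G_N=0.
\end{equation}
Let $\rho\in[0,1)$ be its spectral radius, and set $\nu^*(N,K):=1/\log(1/\rho)$. For $N=2$ this means $\rho=\nu^*=0$.

\begin{theorem}\label{t-sharp}
Let $N\geq2$, $K\geq1$ and $\nu^*=\nu^*(N,K)$.
\begin{enumerate}
\item Let $M$ be $K$-reciprocal with $\nu(M)>\nu^*$, and let $\phi$ be non-integrable. Then all solutions of \eqref{e-CS} flock, and $\D_V(t)=O(t^{-\beta})$ for every $\beta>0$ with $\beta\nu^*<\nu(M)$.
\item Let $N\geq3$. There exist $K$-reciprocal weights with $\nu(M)=\nu^*$ and an initial datum with $d=1$ such that $\D_X$ is unbounded for every kernel.
\end{enumerate}
\end{theorem}

For symmetric weights one has $\rho=\cos(\pi/N)$, so that $\nu^*\sim2N^2/\pi^2$. In particular, symmetric weights satisfying
$$\sigma_M([t,Lt])\geq\delta t\quad\text{for large }t,\qquad\text{with }\delta>0\text{ and } L\cos(\pi/N)<1,$$
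give flocking for every non-integrable kernel. For $L\cos(\pi/N)>1$, the same bound on $\sigma_M$, with $\delta$ small, does not ensure flocking for any kernel, not even a constant one.

Our last result shows that reciprocity is what makes long failures harmless.

\begin{theorem}\label{t-oneway}
For each $p\in(0,1)$ there exists $N$ with the following property. Let $T:[0,+\infty)\to(0,+\infty)$ be non-decreasing and unbounded. Then there exist weights satisfying
\begin{equation}\label{e-PET}
\int_t^{t+T(t)}M_{ij}(s)\,ds\geq p\,T(t)\qquad\forall t\geq0,\ i\neq j,
\end{equation}
a non-integrable kernel and a solution of \eqref{e-CS} with $d=1$ and $\inf_t\D_V(t)>0$.
\end{theorem}

For bounded $T$, condition \eqref{e-PET} implies PE. By \cite[Theorem 2]{ABR}, it therefore ensures flocking for all $N$ and all non-integrable kernels if and only if $T$ is bounded. Examples in which one-way links with growing windows prevent first-order consensus go back to Moreau \cite{Moreau}, and one with logarithmic growth is given in \cite{BCGR}. In Theorem \ref{t-oneway} the growth is arbitrarily slow.

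The article is organized as follows. Section \ref{s-models} estimates $\nu$ for some models of failure and describes the patterns with finite frequency. Section \ref{s-R} studies linear dynamics on the real line. The three theorems are proved in Section \ref{s-proofs}, and Section \ref{s-conclusions} lists some open questions.

\section{Models of communication failure}\label{s-models}

We first estimate the connectivity frequency in some common situations.

\begin{proposition}\label{p-examples}
If $\sigma_M([s,Ls])\geq\delta s$ for some $\delta>0$ and all large $s$, then $\nu(M)\geq1/\log L$. Moreover, $\nu(M)=+\infty$ in each of the following cases:
\begin{enumerate}
\item it holds $\sigma_M([t,t+T(t)])\geq pT(t)$ for all $t$, where $p>0$ and $T$ is positive and non-decreasing with $T(t)=o(t)$;
\item the limits $\lim_{t\to+\infty}\frac1t\int_0^tM_{ij}$ exist, and the positive ones form a strongly connected graph;
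\item it holds $M_{ij}\geq h$ on the links of a strongly connected graph, where $h$ is measurable, $0\leq h\leq1$ and $\liminf_{t\to+\infty}\frac1t\int_0^th>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim follows from the definition. It applies with every $L>1$ in case 1, since consecutive windows fill at least half of $[s,Ls]$ for large $s$. It also applies with every $L>1$ in case 2, since $\frac1s\int_s^{Ls}M_S$ has a positive limit for each cut. In case 3 there is $L$ with $\int_s^{Ls}h\geq s$ for large $s$. Splitting this integral into $n$ equal parts gives $n_M(s,L,1/n)\geq n$ for every $n$.
\end{proof}

By the ergodic theorem, case 2 covers almost every realization of stationary ergodic failures with strongly connected mean graph. Case 3 allows total blackouts on all the intervals $[4^k,2\cdot4^k]$. By contrast, if the odd and even links of a path with $N\geq3$ take turns on the intervals $[2^k,2^{k+1}]$, then $\nu$ is finite. The frequency thus depends on how failures of different links are placed with respect to each other.

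\subsection{General properties}

Under (H1)-(H2), system \eqref{e-CS} has a unique Carath\'eodory solution on $[0,+\infty)$ for data prescribed at any time $t_0\geq0$. The convex hull of the velocities is non-increasing in time, see e.g. \cite[Proposition 4]{ABR2}.

We call a pattern \emph{unsafe} if the conclusion of the second statement of Theorem \ref{t-main} holds for it. The next two lemmas allow an induction on $N$.

\begin{lemma}\label{l-two}
If $N=2$ and $\nu(m)<+\infty$, then $m$ is unsafe.
\end{lemma}
\begin{proof}
By case 3 of Proposition \ref{p-examples}, there are $s_k\geq2^k$, $k\geq1$, with $\int_0^{2s_k}m_{12}\leq2^{-k}s_k$. Let $\chi$ equal $1$ on $[0,1]$, vanish on $[2,+\infty)$ and be affine in between. Then $\phi(r):=\sum_k s_k^{-1}\chi(r/s_k)$ is a non-integrable kernel, and $\int_0^{+\infty}m_{12}(t)\phi(t)\,dt\leq1$.

Take $M=m$, $x_1(0)=x_2(0)$ and $u(0)=3$, where $u:=v_1-v_2$. It holds $\dot u=-m_{12}\phi(|x_1-x_2|)u$. As long as $u\geq1$ we have $x_1-x_2\geq t$, hence $u\geq3/e>1$. So $u>1$ for all times.
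\end{proof}

Let $N\geq3$ and $i\neq j$. Let $\pi$ be the quotient map that identifies $i$ and $j$. The \emph{merged pattern} $m^{ij}$, on $N-1$ agents, assigns to two distinct classes the maximum of $m_{kl}$ over their representatives $k,l$.

\begin{lemma}\label{l-merge}
If $m^{ij}$ is unsafe, then $m$ is unsafe.
\end{lemma}
\begin{proof}
Let $M'$, $\phi'$ and $(x',v')$ show that $m^{ij}$ is unsafe. Set $M_{ij}=M_{ji}=1$, and $M_{kl}:=M'_{\pi(k)\pi(l)}/|\pi^{-1}(\pi(l))|$ for the other pairs. These weights are admissible for $m$. The functions $x_k:=x'_{\pi(k)}$, $v_k:=v'_{\pi(k)}$ solve \eqref{e-CS} with kernel $\frac N{N-1}\phi'$.
\end{proof}

It remains to understand the patterns of finite frequency for which every merging has infinite frequency. We say that a cut \emph{separates} two agents if it contains exactly one of them. A family of cuts is \emph{separating} if each pair of agents is separated by one of its members.

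\begin{lemma}\label{l-structure}
Let $N\geq3$, $\nu(m)<+\infty$ and $\nu(m^{ij})=+\infty$ for all $i\neq j$. Then there exist $L\geq6$, numbers $\delta,\alpha\in(0,1]$, an integer $n_0\geq1$, a separating family $\F$ and infinitely many integers $B$ with the following property.

For every $\delta'>0$ there are arbitrarily large $s$ such that the blocks $[t_b,t_{b+1}]$, with $t_b:=sL^b$ and $b=0,\ldots,B-1$, can be divided into intervals, called phases, in such a way that:
\begin{itemize}
\item[(a)] each phase $I$ has a cut $S_I$ with $\int_Im_{S_I}\leq\delta's$;
\item[(b)] the total number of phases is at most $n_0B$;
\item[(c)] at least $\alpha B$ blocks are rich. Block $b$ is rich if it has at most $2n_0$ phases and, for each $S\in\F$, it has a phase $I$ with $S_I=S$ and $|I|\geq\delta t_b$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\nu:=\nu(m)$. For any pattern, if $n(s,L_1,\delta_0)\geq n$ for all large $s$, then $n(s,L,\delta_0)\geq n\lfloor\log L/\log L_1\rfloor$ for all large $s$. For each merged pattern we can take $n\geq(2\nu+1)\log L_1$. Hence there exist $\delta_0\in(0,1]$ and $L\geq6$ such that, with $n_0:=\lceil\nu\log L\rceil+1$,
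\begin{equation}\label{e-many}
n_{m^{ij}}(s,L,\delta_0)\geq2n_0\qquad\text{for all $i\neq j$ and all large $s$.}
\end{equation}

Fix $B$ and $\delta'<\delta_0$. By the definition of $\nu$, there are arbitrarily large $s$ with $n_m(s,L^B,\delta')\leq(n_0-1)B$. Starting from $s$, close an interval each time its value of $\sigma_m$ reaches $\delta's$. This divides $[s,L^Bs]$ into at most $(n_0-1)B+1$ intervals, each with $\sigma_m\leq\delta's$. Dividing them further at $t_1,\ldots,t_{B-1}$ gives (a) and (b).

At least $B/2$ blocks have at most $2n_0$ phases. Fix such a block $b$ and a pair $i\neq j$. By \eqref{e-many} at time $t_b$, some round of $m^{ij}$ lies inside a single phase $I$ of the block. Then $|I|\geq\delta t_b$ with $\delta:=\delta_0/N^2$. Moreover, $\int_Im_S\geq\delta_0t_b>\delta's$ for every cut $S$ that does not separate $i$ and $j$. So $S_I$ separates them.

Thus, in each of these blocks, the cuts of the phases of length at least $\delta t_b$ form a separating family. Let $F$ be the number of all families of cuts, and $\alpha:=1/(2F)$. One separating family occurs in at least $\alpha B$ blocks. For each $B$, it can be taken to be the same along a sequence with $\delta'\to0$ and $s\to+\infty$. Finally, one family $\F$ serves infinitely many $B$.
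\end{proof}

\section{Dynamics on the real line}\label{s-R}

This section contains the two tools for the proofs. The first one bounds the disagreement that can survive a round. The second one builds trajectories that lose very little of it.

For $N\geq3$, the matrix $J$ in \eqref{e-J} is nonnegative, irreducible and substochastic, and its first row has sum less than $1$. Hence $0<\rho<1$, and there is a positive vector $\omega$ with $J\omega=\rho\omega$ and $\omega_1=1$. For $N=2$ set $\omega_1=1$. Given $y\in\R^N$, let $y_{(1)}\geq\ldots\geq y_{(N)}$ be its ordered entries, and define
$$G_k(y):=\sum_{j\leq k}q_j\big(y_{(j)}-y_{(N+1-j)}\big),\qquad W(y):=\max_{1\leq k\leq N-1}\frac{G_k(y)}{\omega_k}.$$
Since $q_j=q_{N+1-j}$, it holds $G_k=G_{N-k}\geq0$ and $G_0=G_N=0$. Also, $W(y)\geq G_1(y)=y_{(1)}-y_{(N)}$.

\begin{proposition}\label{p-contraction}
Let $u_{ij}\geq0$ be bounded and measurable on $[s,t]$, with $u_{ij}\leq Ku_{ji}$. Let $\mu\geq0$, and assume that $\int_s^t\sum_{i\in S,j\notin S}u_{ij}\geq\mu$ for every cut $S$. Then each real solution of $\dot y_i=\sum_ju_{ij}(y_j-y_i)$ satisfies
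$$W(y(t))\leq r(\mu)\,W(y(s)),\qquad r(\mu):=\rho+(1-\rho)e^{-2\mu}.$$
\end{proposition}

The weighted partial sums $P_l$ used in the proof come from \cite{HT}, and inequality \eqref{e-Pdot} is in \cite[Lemma 9]{MG}. Martin and Girard \cite{MG} derive from it a contraction of the diameter by $1-(8KN^2)^{-\lfloor N/2\rfloor}$ over $\lfloor N/2\rfloor$ intervals with $\mu=1$. We compare instead each partial sum with its two neighbours, in the spirit of \cite{LS}.

\medskip
\begin{proof}
The functions $y_{(k)}$ are Lipschitz. Two Lipschitz functions have the same derivative a.e. on the set where they coincide. Hence $\dot y_{(j)}=\sum_hb_{jh}(y_{(h)}-y_{(j)})$ a.e., where the $b_{jh}$ are the weights relabelled by rank.

For $0\leq l\leq N-1$ set $P_l:=\sum_{j\leq l}K^{1-j}y_{(j)}$. Let $p_j:=K^{1-j}$ for $j\leq l$ and $p_j:=0$ otherwise. For $j<h$ it holds $p_jb_{jh}\geq p_hb_{hj}$. Keeping only the terms with $j\leq l<h$, we obtain for $l\geq1$
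\begin{equation}\label{e-Pdot}
\dot P_l=-\sum_{j<h}(p_jb_{jh}-p_hb_{hj})(y_{(j)}-y_{(h)})\leq-c_l\,K^{1-l}(y_{(l)}-y_{(l+1)}),
\end{equation}
where $c_l:=\sum_{j\leq l<h}b_{jh}$. In particular, all $P_l$ are non-increasing.

Let $1\leq k<N/2$, and define $\bar P_k:=(P_{k-1}+KP_{k+1})/(K+1)$. This function is non-increasing, and
\begin{equation}\label{e-gap}
(K+1)(P_k-\bar P_k)=K^{1-k}(y_{(k)}-y_{(k+1)})\geq0.
\end{equation}
We claim that
\begin{equation}\label{e-chord}
P_k(t)-\bar P_k(s)\leq e^{-2\mu}\big(P_k(s)-\bar P_k(s)\big).
\end{equation}
There are two possibilities:
\begin{itemize}
\item It holds $y_{(k)}(\tau)=y_{(k+1)}(\tau)$ for some $\tau\in[s,t]$. Then $P_k(t)\leq P_k(\tau)=\bar P_k(\tau)\leq\bar P_k(s)$, which gives \eqref{e-chord}.
\item It holds $y_{(k)}>y_{(k+1)}$ on $[s,t]$. Then the set of the $k$ largest agents is constant, so $\int_s^tc_k\geq\mu$. By \eqref{e-Pdot} and \eqref{e-gap}, it holds $\dot P_k\leq-(K+1)c_k(P_k-\bar P_k(s))$. Gr\"onwall's inequality gives \eqref{e-chord}.
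\end{itemize}
The same estimate holds for the solution $-y$. For $l\leq(N+1)/2$ we have $q_l=K^{1-l}$ and $G_l(y)=P_l(y)+P_l(-y)$. Adding the two estimates, we find
\begin{equation}\label{e-G}
G_k(t)\leq e^{-2\mu}G_k(s)+(1-e^{-2\mu})(JG(s))_k.
\end{equation}
By the symmetry $k\mapsto N-k$, this also holds for $k>N/2$.

Let now $k=N/2$. Then $(JG)_k=G_{k-1}$ is non-increasing, and $G_k-G_{k-1}=K^{1-k}(y_{(k)}-y_{(k+1)})$. By \eqref{e-Pdot} for $y$ and $-y$, it holds $\dot G_k\leq-(c_k+c_k')(G_k-G_{k-1})$, where $c_k':=\sum_{j\leq k<h}b_{hj}$. The same two possibilities give \eqref{e-G}, since $\int_s^t(c_k+c_k')\geq2\mu$ in the second one.

To conclude, insert $G(s)\leq W(y(s))\,\omega$ in \eqref{e-G} and use $J\omega=\rho\omega$.
\end{proof}

We now turn to the construction of trajectories. Given a \emph{gain} $\eps>0$, consider the system
\begin{equation}\label{e-lin}
\dot v_i=\frac\eps N\sum_{j\neq i}\widetilde M_{ij}(t)(v_j-v_i).
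\end{equation}
We look for solutions $v=a(t)z(t)$, with \emph{amplitude} $a>0$ and \emph{shape} $z$ in
$$\Z:=\{z\in\R^N:\ \max_iz_i=1,\ \min_iz_i=-1\}.$$
For a cut $S$, let $z_S\in\Z$ be equal to $1$ on $S$ and to $-1$ elsewhere.

\begin{lemma}\label{l-moves}
Let $N\geq3$, $0<\gamma\leq\frac1{2N}$ and $H(\gamma):=2N(N+1)\log\big(1+\frac2{N\gamma}\big)$. Each of the following motions solves \eqref{e-lin} for suitable measurable weights.
\begin{itemize}
\item \emph{Damping at rate $\gamma$}: the shape is constant and $\dot a=-\gamma\eps a$. The weights lie in $[\gamma/4,1]$.
\item \emph{Switching}: the shape goes from any point of $\Z$ to any other in time $H(\gamma)/\eps$, and $\dot a=-\gamma\eps a$. The weights lie in $[\gamma/4,1]$.
\item \emph{Coasting}, for a pattern $m$ and a cut $S$: the shape is constant, equal to $z_S$ or $-z_S$, and $-\eps m_Sa\leq\dot a\leq0$. The weights are $N$-reciprocal, with $m_{ij}/N\leq\widetilde M_{ij}\leq1$.
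\end{itemize}
\end{lemma}
\begin{proof}
Let $\dot a=-\gamma\eps a$, and let $z(t)$ be a Lipschitz path in $\Z$ with
\begin{equation}\label{e-speed}
-\frac\gamma2-\frac{1+z_i}{2N}\leq\frac{\dot z_i}\eps\leq\frac\gamma2+\frac{1-z_i}{2N}.
\end{equation}
We need $\frac1N\sum_j\widetilde M_{ij}(z_j-z_i)=\dot z_i/\eps-\gamma z_i$. By \eqref{e-speed} and $\gamma\leq\frac1{2N}$, the right-hand side belongs to
$$\left[\frac\gamma2-\frac{1+z_i}N,\ \frac{1-z_i}N-\frac\gamma2\right].$$
If $\widetilde M_{ij}=1$ for $z_j>z_i$ and $\widetilde M_{ij}=\gamma/4$ otherwise, the left-hand side is at least the upper endpoint. If $\widetilde M_{ij}=1$ for $z_j<z_i$ and $\widetilde M_{ij}=\gamma/4$ otherwise, it is at most the lower endpoint. A convex combination of the two choices, measurable in $t$, gives equality. Constant paths satisfy \eqref{e-speed}, so damping is possible.

For switching, we move one coordinate at a time, at the largest speed allowed by \eqref{e-speed}. A move lasts at most $\frac{2N}\eps\log(1+\frac2{N\gamma})$. To stay in $\Z$, we mark one coordinate equal to $1$ and one equal to $-1$, and move unmarked coordinates only. One move transfers a mark to any unmarked coordinate. Since $N\geq3$, three transfers suffice to place the marks where the target equals $1$ and $-1$. We then adjust the other $N-2$ coordinates and wait until time $H(\gamma)/\eps$.

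For coasting, let $h(t):=\max_{i\in S,j\notin S}m_{ij}(t)$. Set $\widetilde M_{ij}=1$ if $S$ does not separate $i$ and $j$. For $i\in S$ and $j\notin S$, set $\widetilde M_{ij}=h/(N-|S|)$ and $\widetilde M_{ji}=h/|S|$. Then $\pm az_S$ solves \eqref{e-lin} when $\dot a=-\frac2N\eps ha$.
\end{proof}

A switch multiplies the amplitude by $e^{-\gamma H(\gamma)}$, and this factor tends to $1$ as $\gamma\to0$.

\section{Proof of main results}\label{s-proofs}

We start with Theorem \ref{t-sharp}, which contains the first statement of Theorem \ref{t-main}. We then complete the proof of Theorem \ref{t-main}, and finally prove Theorem \ref{t-oneway}.

\subsection{Proof of Theorem \ref{t-sharp}}

{\bf First statement.} It is enough to consider $\beta\geq1$ with $\beta\nu^*<\nu(M)$. By the definition of $\nu$, there exist $L>1$, $\delta,t_0>0$ and an integer $n\geq1$ such that
$$L^\beta\rho^n<1,\qquad n_M(s,L,\delta)\geq n\quad\forall s\geq t_0.$$
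Let $t_k:=t_0L^k$, and let $W_k$ be the maximum of $W\big((v_i(t_k)\cdot\xi)_i\big)$ over unit vectors $\xi\in\R^d$. Each such projection solves the system of Proposition \ref{p-contraction} with $u_{ij}=M_{ij}\phi(|x_i-x_j|)/N$. Since $r(0)=1$, the functional $W$ is non-increasing along it, and $\D_V(t)\leq W_k$ for $t\geq t_k$. Define
$$R_0:=\D_X(t_0),\qquad R_{k+1}:=R_k+(t_{k+1}-t_k)W_k,\qquad\mu_k:=\frac\delta Nt_k\,\phi(R_{k+1}).$$
On $[t_k,t_{k+1}]$ it holds $\D_X\leq R_{k+1}$. Applying Proposition \ref{p-contraction} to $n$ rounds in this interval, and recalling that $\phi$ is non-increasing, we obtain
\begin{equation}\label{e-rec}
W_{k+1}\leq r(\mu_k)^nW_k,\qquad\mu_{k+1}\leq L\mu_k.
\end{equation}

We prove that $b_k:=\mu_kW_{k+1}$ is summable. Fix $\bar\mu>0$ such that $\vartheta:=Lr(\bar\mu)^n<1$. For $k\geq1$ there are two possibilities:
\begin{itemize}
\item It holds $\mu_k\geq\bar\mu$. Then \eqref{e-rec} gives $b_k\leq\vartheta b_{k-1}$.
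\item It holds $\mu_k<\bar\mu$. Concavity of $1-r$ gives $\mu_k\leq C(1-r(\mu_k))$, with $C:=\bar\mu/(1-r(\bar\mu))$. Then $b_k\leq\mu_kW_k\leq C(W_k-W_{k+1})$.
\end{itemize}
In both cases $b_k\leq\vartheta b_{k-1}+C(W_k-W_{k+1})$. Summing, we find $\sum_kb_k\leq(b_0+CW_1)/(1-\vartheta)$. On the other hand,
$$\int_{R_{k+1}}^{R_{k+2}}\phi\leq\phi(R_{k+1})\,L(L-1)t_k\,W_{k+1}=\frac{NL(L-1)}\delta\,b_k.$$
Since $\phi$ is non-integrable, the sequence $R_k$ is bounded, and so is $\D_X$. Then $\mu_k\to+\infty$, and \eqref{e-rec} gives $W_{k+1}\leq L^{-\beta}W_k$ for large $k$. This proves $\D_V(t)=O(t^{-\beta})$. The convex hulls of the velocities are nested, so they shrink to a point.

\medskip
{\bf Second statement.} We use a path whose odd and even links take turns, extending the three-agent example of \cite[Section 3.2]{MG}. Let $t_n:=\rho^{-n}$, $n\geq0$. On $[t_n,t_{n+1})$ set
$$M_{k,k+1}=\frac{q_{k+1}}{q_k+q_{k+1}},\qquad M_{k+1,k}=\frac{q_k}{q_k+q_{k+1}}$$
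for all $k\in\{1,\ldots,N-1\}$ with $k\equiv n$ modulo $2$. All other weights vanish, and $M=0$ on $[0,1)$. These weights are $K$-reciprocal.

Since $N\geq3$, every round contains some $t_n$ in its interior. Choosing $s$ among the $t_n$ shows that $\nu(M)\leq\nu^*$. Conversely, the intervals $[t_n\rho^{1/2},t_n\rho^{-1/2}]$, $n\geq1$, have disjoint interiors and satisfy $\sigma_M\geq t_n(1-\rho^{1/2})/(K+1)$. For large $s$, at least $k$ of them lie in $[s,\rho^{-k-1}s]$. Letting $k\to+\infty$ gives $\nu(M)=\nu^*$. Also, for each $L>1/\rho$ and $t\geq1$, both parities occupy a fixed fraction of $[t,Lt]$. So $\sigma_M([t,Lt])\geq\delta t$ for some $\delta>0$, as claimed after the statement of the theorem.

Set $\omega_0=\omega_N=0$, and choose $x_k(0)=0$, $v_k(0)=(\omega_k-\omega_{k-1})/q_k$. Let $\phi$ be any kernel and $Y_k:=\sum_{j\leq k}q_jv_j$. Then $Y(t_0)=\omega$ and $Y_0=Y_N\equiv0$. On $[t_n,t_{n+1}]$, the function $Y_k$ is constant if $k\not\equiv n$. If $k\equiv n$, then
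$$\dot Y_k=-\frac{\phi(|x_k-x_{k+1}|)}N\,\frac{q_kq_{k+1}}{q_k+q_{k+1}}(v_k-v_{k+1})=-\frac{\phi(|x_k-x_{k+1}|)}N\big(Y_k-(JY)_k\big),$$
and $(JY)_k$ is constant. So $Y_k$ stays between $Y_k(t_n)$ and $(JY(t_n))_k$. By induction, it holds $Y\geq\rho^{n+1}\omega$ on $[t_n,t_{n+1}]$. On this interval $v_1-v_N=Y_1+Y_{N-1}\geq\rho^{n+1}$, hence $x_1-x_N$ increases by at least $1-\rho$. Thus $\D_X$ is unbounded.\hfill$\square$

\begin{remark}
Consider the normalized scaling of \cite{MT}, in which $1/N$ in \eqref{e-CS} is replaced by $1/\sum_{l=1}^N\phi(|x_i-x_l|)$. These sums lie in $[\phi(0),N\phi(0)]$. The proof of the first statement then applies, with threshold $\nu^*(N,NK)$.
\end{remark}

\subsection{Proof of Theorem \ref{t-main}}

Admissible weights satisfy $\nu(M)\geq\nu(m)$, so the first statement follows from Theorem \ref{t-sharp}. We prove the second one by induction on $N$. By Lemmas \ref{l-two} and \ref{l-merge}, we may assume that the hypotheses of Lemma \ref{l-structure} hold. Let $L,\delta,\alpha,n_0,\F$ be given by that lemma.

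We first build a solution of \eqref{e-lin} with a piecewise constant gain, along which the flock expands while keeping almost the same proportions. We then choose a kernel that reproduces this gain. The expansion takes place in two ways. On the blocks of Lemma \ref{l-structure}, the flock coasts along poorly served cuts, at a cost that stays small even when the gain is large. At the other times, the gain is too small to stop it.

\medskip
{\bf Step 1: constants.} Since $\F$ is separating, a generic linear combination of the $z_S$, $S\in\F$, has distinct entries. After an affine normalization, we obtain
$$w=\xi_0(1,\ldots,1)+\sum_{S\in\F}\xi_Sz_S\in\Z,\qquad\theta:=\frac18\min_{i\neq j}|w_i-w_j|\in\Big(0,\frac18\Big].$$
We fix the following constants, in this order:
\begin{itemize}
\item $\lambda\in(1,2]$ such that $(\lambda-1)|\xi_S|\leq\theta\delta/(6L)$ for all $S\in\F$;
\item $Q:=L^{4/\alpha}$, so that $Q\geq2\lambda\geq\lambda^2$;
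\item $\gamma\in(0,\frac1{2N}]$ such that $H:=H(\gamma)$ and $\eta:=\gamma H$ satisfy $12\eta n_0\leq\alpha$;
\item $\kappa\geq N$ so large that
\begin{equation}\label{e-kappa}
\frac{2H+2N\log(8L/\theta)}\kappa\leq\frac\delta2,\qquad\frac{8\lambda^2}{(\lambda-1)\gamma\kappa}\leq\theta;
\end{equation}
\item $\gamma_0:=\theta/(96\kappa)$ and $\delta':=\eta/\kappa$.
\end{itemize}
All switches use the rate $\gamma$. Each of them lasts $H/\eps$ and multiplies $a$ by $e^{-\eta}$.

Together with $v=az$ and $x=w+\int_1^tv$, we define a non-decreasing reference size $R(t)\geq1$. We call $\ell:=\lfloor\log_\lambda R\rfloor$ the \emph{level}. It will increase by one unit at a time, and the gain will change only when the level does. The value $\eps_\ell$ of the gain at level $\ell$ will satisfy
\begin{equation}\label{e-gain}
\eps_\ell/Q\leq\eps_{\ell+1}\leq\eps_\ell.
\end{equation}
We say that a time $t$ is \emph{ready} if $\eps t=\kappa$ and $\theta/6\leq at/R\leq1$. We start at the ready time $t=1$, with $a=R=1$, $z=w$ and $\eps=\kappa$.

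Steps 2--4 describe one \emph{stage}, leading from a ready time $t^*$, with values $a^*,R^*,\eps^*$, to a later ready time. Choose $B$ as in Lemma \ref{l-structure}, so large that
\begin{equation}\label{e-B}
\kappa a^*\lambda^{\lfloor\alpha B/2\rfloor}\geq8.
\end{equation}
Then choose $s\geq t^*+1+H/\eps^*$ as in that lemma, large enough for Step 2.

\medskip
{\bf Step 2: reaching the blocks.} Switch to the shape $w$, keeping $R$ fixed. Then damp at rate $\gamma_0$ until time $s$, with $\dot R=a$. Whenever the level increases, replace $\eps$ with $\max\{\eps/Q,\kappa/s\}$.

After the switch it holds $a\geq\frac34a^*$. During the damping, $da/dR=-\gamma_0\eps$. As long as $\eps>\kappa/s$, after $i$ changes of level we have $\eps=\eps^*Q^{-i}$ and $R\leq\lambda^{i+1}R^*$. The amplitude lost in this period is therefore at most
$$\gamma_0\eps^*R^*\sum_{i\geq0}Q^{-i}\lambda^{i+1}\leq4\gamma_0\eps^*R^*\leq\frac{24\gamma_0\kappa}\theta a^*=\frac{a^*}4.$$
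Once $\eps=\kappa/s$, the amplitude is multiplied by at least $e^{-\gamma_0\kappa}\geq1/2$ up to time $s$. Hence $a^*/4\leq a\leq a^*$ on $[t^*,s]$, whatever the value of $s$.

For large $s$, this gives $a^*s/8\leq R(s)\leq2a^*s$. Moreover, $\eps(s)>\kappa/s$ would imply $\eps(s)\leq\eps^*(\lambda R^*/R(s))^2=O(s^{-2})$, which is impossible for large $s$. At time $s$ we thus have
\begin{equation}\label{e-entry}
\eps=\frac\kappa s,\qquad R\geq\frac{a^*s}8,\qquad\frac18\leq\frac{as}R\leq8.
\end{equation}

\medskip
{\bf Step 3: crossing a block.} Inside block $b$, both $R$ and $\eps$ are kept constant. At its initial time it will hold
\begin{equation}\label{e-inv}
\kappa/t_b\leq\eps\leq\kappa/s,\qquad a\leq8R/t_b.
\end{equation}
For $b=0$ this follows from \eqref{e-entry}. Set $A_b:=\theta R/t_{b+1}$.

We first \emph{brake}: we damp at rate $\frac1{2N}$ until $a\leq A_b$, doing nothing if this already holds. By \eqref{e-inv}, braking lasts at most $2N\log(8L/\theta)\,t_b/\kappa$. We call the block \emph{active} if it is rich and $a=A_b$ after braking.

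We then treat the phases in order. Let $I$ be the part of a phase that follows the braking, and let $S$ be the cut of the phase.
\begin{itemize}
\item If $|I|\leq2H/\eps$, we damp at rate $\gamma$ on $I$.
\item Otherwise we switch to $z_S$, coast, switch to $-z_S$, and coast until the end of $I$.
\end{itemize}
Since $\eps\int_Im_S\leq\kappa\delta'=\eta$, in both cases the amplitude is multiplied on $I$ by at least $e^{-3\eta}$.

In the second case, the two coasts together displace $x$ by $\xi z_S$, for some $\xi\in\R$. The number $\xi$ depends continuously on the starting time of the second switch. At the two extreme choices of this time, one of the coasts is empty. Hence we can obtain any value with
\begin{equation}\label{e-xi}
|\xi|\leq e^{-3\eta}a_I\,(|I|-2H/\eps),
\end{equation}
where $a_I$ is the amplitude at the beginning of $I$.

In a block that is not active, we always choose $\xi=0$. In an active block, we select for each $S\in\F$ one phase with cut $S$ and length at least $\delta t_b$. There we choose $\xi=(\lambda-1)R\,\xi_S$, and elsewhere we choose $\xi=0$. Let us check that \eqref{e-xi} allows this. The block has at most $2n_0$ phases, so $e^{-3\eta}a_I\geq e^{-6\eta n_0}A_b\geq A_b/3$. By \eqref{e-kappa}, the selected phases satisfy $|I|-2H/\eps\geq\delta t_b/2$. The right-hand side of \eqref{e-xi} is then at least $\theta\delta R/(6L)$, as required.

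Up to a common translation of the agents, the coasts of an active block displace $x$ by exactly $(\lambda-1)Rw$. At the end of such a block we replace $R$ with $\lambda R$. After each of the first $\lfloor\alpha B/2\rfloor$ active blocks, we leave the gain unchanged. After each later active block $b$, we replace $\eps$ with $\max\{\eps/Q,\kappa/t_{b+1}\}$, and we end the stage if the new value is $\kappa/t_{b+1}$. After a block that is not active, we change neither $R$ nor $\eps$.

These rules preserve \eqref{e-gain} and \eqref{e-inv}. If the stage ends at $t_{b+1}$, then $A_b/3\leq a\leq A_b$, so $t_{b+1}$ is a ready time.

\medskip
{\bf Step 4: the stage ends.} By contradiction, assume that all $B$ blocks are crossed without ending the stage. Let $n_b$ be the number of phases of block $b$, and let $\Delta_b\geq0$ be the value of $\log(A_b/a)$ after braking. By \eqref{e-entry} and $\theta\leq1/8$, it holds $\Delta_0=0$. Since $A_{b+1}/A_b\leq\lambda/L\leq1/3$, we have
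$$\Delta_{b+1}\leq\max\{0,\ \Delta_b+3\eta n_b-1\}.$$
Summing over $b$, the number of blocks with $\Delta_b>0$ is at most $3\eta n_0B\leq\alpha B/4$. So at least $3\alpha B/4$ blocks are active, and the gain is divided by $Q$ at least $\alpha B/4$ times. After the last division, made at a time $t\leq t_B$, it holds
$$\eps\leq\frac\kappa s\,Q^{-\alpha B/4}=\frac\kappa{t_B}\leq\frac\kappa t.$$
The stage would then have ended at time $t$, a contradiction.

After the first $\lfloor\alpha B/2\rfloor$ active blocks, \eqref{e-B} and \eqref{e-entry} give $\eps R\geq1$. We now concatenate infinitely many stages. They cover $[1,+\infty)$, and $R(t)\to+\infty$. Each stage contains a new level with $\eps_\ell\lambda^{\ell+1}\geq1$. Therefore
\begin{equation}\label{e-div}
\sum_{\ell\geq0}\eps_\ell\lambda^\ell=+\infty.
\end{equation}

\medskip
{\bf Step 5: positions.} We call \emph{auxiliary} the switches, the brakes and the dampings at rate $\gamma$. During these motions $\dot a\leq-\gamma\eps a$. Moreover $a/\eps\leq8R/\kappa$, by \eqref{e-inv} and the definition of ready time. Since $a$ never increases, its integral over all the auxiliary motions of level $\ell$ is at most $8\lambda^{\ell+1}/(\gamma\kappa)$. Summing over the levels and using \eqref{e-kappa}, the auxiliary motions up to time $t$ displace each agent by at most $\theta R(t)$.

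The coasts of the current block displace each agent by at most $A_bt_{b+1}=\theta R(t)$. The coasts of the completed blocks and the dampings at rate $\gamma_0$ displace $x$ by $(R(t)-1)w$, up to a common translation. Thus
$$|x_i-x_j-R\,(w_i-w_j)|\leq4\theta R,\qquad\text{hence}\qquad4\theta R\leq|x_i-x_j|\leq3R,$$
for all $i\neq j$ and $t\geq1$. In particular, $\D_X$ is unbounded. Moreover, there is an integer $h\geq1$ such that, at level $\ell$, all distances lie in $[\lambda^{\ell-h},\lambda^{\ell+h}]$.

\medskip
{\bf Step 6: the kernel.} Set $\phi(\lambda^\ell):=Q^h\eps_\ell$ for $\ell\geq0$. Let $\phi$ be affine between these points and constant on $[0,1]$. By \eqref{e-gain} and \eqref{e-div}, this is a non-integrable kernel. By \eqref{e-gain} and Step 5, it holds
$$\eps(t)\leq\phi(|x_i(t)-x_j(t)|)\leq Q^{2h}\eps(t).$$
The weights $\widetilde M$ given by Lemma \ref{l-moves} along the construction are admissible for $m$, since only the three rates $\gamma_0,\gamma,\frac1{2N}$ were used. Define
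$$M_{ij}(t):=\frac{\eps(t)\,\widetilde M_{ij}(t)}{\phi(|x_i(t)-x_j(t)|)}\quad\text{for }t\geq1,\qquad M_{ij}(t):=1\quad\text{for }t<1.$$
These weights lie in $[0,1]$ and are admissible for $m$. The pair $(x,v)$ solves \eqref{e-CS} on $[1,+\infty)$. Solving backwards on $[0,1]$ completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{t-oneway}}

We build two groups of $n$ agents that move in opposite directions. In each group, one agent at a time receives no information. This agent keeps the velocity of its group from drifting.

Let $p':=(1+p)/2$. Choose $n\geq3$ and $\beta\in(\frac12,1)$ with $\beta(n-2)/n\geq p'$, and set $N:=2n$. In what follows $\eps>0$ is small, and the constants in $O(\cdot)$ depend on $n$ only.

\medskip
{\bf Step 1: the schedule.} We divide $[t_0,+\infty)$ into cycles $[t_k,t_{k+1})$. Cycle $k$ consists of $n$ slots of length $\tau_k$, and carries a number $F_k>0$. For $j=0,1,\ldots$, we place $c_j$ consecutive cycles with $\tau_k=2^jN$ and $F_k=\eps2^{-j}/c_j$. Since $T(t)\to+\infty$, we can choose $t_0$ and the non-decreasing integers $c_j\geq1$, independently of $\eps$, so that
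\begin{equation}\label{e-cycles}
n\tau_k\leq\frac{p'-p}2\min\{T(t_k/2),\,t_k/2\}\qquad\forall k.
\end{equation}
The sequence $F_k$ is non-increasing, and
\begin{equation}\label{e-F}
\sum_kF_k=2\eps,\qquad F_k\tau_k\leq N\eps,\qquad\sum_kF_k\tau_k=+\infty.
\end{equation}

\medskip
{\bf Step 2: one group.} Let $x_h(t_0)=v_h(t_0)=1$ and $\dot x_h=v_h$, for $h=1,\ldots,n$. In the $i$-th slot of cycle $k$ we call agent $i$ \emph{deaf}, and we set
\begin{equation}\label{e-group}
\dot v_i=0,\qquad\dot v_h=\frac1N\sum_{j\leq n}(v_j-v_h)-F_k\quad(h\neq i).
\end{equation}
Let $v_+$ and $v_-$ be the largest and smallest velocity. Almost everywhere, $\dot v_+\leq(v_i-v_+)/N$ and $\dot v_-\geq(v_i-v_-)/N-F_k$. So $V:=v_+-v_-$ satisfies $\dot V\leq-V/N+F_k$.

Number all slots consecutively, and let $V_r$ be the value of $V$ at the beginning of slot $r$. If this slot belongs to cycle $k$, then $V_{r+1}\leq V_r/e+NF_k$, because $\tau_k\geq N$. By \eqref{e-F}, the quantities $\sum_rV_r$ and $\sup V$ are $O(\eps)$, and so is the integral of $V$ over any slot. The velocities of the deaf agents of slots $r-1$ and $r$ differ by at most $V_r$. Hence $1-O(\eps)\leq v_h\leq1$ for all $t\geq t_0$.

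We now estimate the positions. Let $i$ be deaf in slot $r$, and let $y_h$ be the integral of $v_h-v_i$ over this slot. Integrating \eqref{e-group} gives
$$\frac1N\Big(\sum_{j\neq i}y_j-ny_h\Big)=F_k\tau_k+O(V_r+V_{r+1})\qquad(h\neq i).$$
The matrix of this system has eigenvalues $-1/N$, on constant vectors, and $-n/N$. Hence $y_h=-NF_k\tau_k+O(V_r+V_{r+1})$ for all $h\neq i$. Up to this error, the deaf agent gains the distance $NF_k\tau_k$ on all the others. Each agent is deaf once per cycle, so these gains cancel over a cycle. The errors have sum $O(\eps)$. Thus $|x_h-x_j|=O(\eps)$ for all $t\geq t_0$.

We fix $\eps\leq\beta$ so small that $\beta\leq v_h\leq1$ and $|x_h-x_j|\leq1$ for all $h,j\leq n$.

\medskip
{\bf Step 3: kernel and weights.} Set $x_{n+h}:=-x_h$, $v_{n+h}:=-v_h$ and $r_k:=2x_1(t_k)$. Then $r_{k+1}-r_k\geq n\tau_k$. Let $\phi=1$ on $[0,r_0+2]$, let $\phi=F_k/\beta$ on $[r_k+3,r_{k+1}+2]$, and let $\phi$ be affine in the remaining intervals. By \eqref{e-F}, this is a non-integrable kernel.

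During cycle $k$, the distances $x_h+x_j$ between the two groups are at most $r_{k+1}+2$. From time $t_k+5$ on, they are at least $r_k+3$. Hence
$$\Gamma_h:=\frac1N\sum_{j\leq n}\phi(x_h+x_j)(v_h+v_j)$$
satisfies $\Gamma_h\geq F_k$ on the cycle, and $\Gamma_h\leq F_k/\beta$ on $[t_k+5,t_{k+1})$.

If $h\leq n$ is deaf, set $M_{hj}=0$ for all $j$. Otherwise, set $M_{hj}=1$ and $M_{h,n+j}=F_k/\Gamma_h$ for $j\leq n$. Define the weights of the agents $n+h$ by exchanging the two groups. By \eqref{e-group}, we obtain a solution of \eqref{e-CS} on $[t_0,+\infty)$. We extend it backwards with $M_{ij}\equiv1$ on $[0,t_0)$. It satisfies $\D_V\geq2\beta$ for all times.

It remains to check \eqref{e-PET}. In each cycle, every weight is at least $\beta$ outside one slot and the first five units of time. Its average over the cycle is then at least $\beta(n-2)/n\geq p'$. A window $[t,t+T(t)]$ meets at most two cycles without containing them. For such a cycle $t_k\leq t+T(t)$, so either $t\geq t_k/2$ or $T(t)\geq t_k/2$. By \eqref{e-cycles}, these cycles have total length at most $(p'-p)T(t)$. The integral of each weight over the window is thus at least $p'(1-p'+p)T(t)\geq pT(t)$.\hfill$\square$

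\section{Conclusions and future directions}\label{s-conclusions}

For reciprocal failures, the level of service that matters for flocking is the number of times the network becomes connected per unit of logarithmic time. A pattern ensures flocking for all admissible weights and all non-integrable kernels exactly when this frequency is infinite. For given $N\geq3$ and $K$, the optimal threshold over all $K$-reciprocal weights is $\nu^*(N,K)$. Without reciprocity, condition \eqref{e-PET} ensures flocking for all $N$ and all non-integrable kernels only if its windows are bounded, as they are in \cite{ABR}.

Two questions remain open. The threshold $\nu^*$ is attained on a path, and it would be interesting to find the threshold when each round must serve all links of a prescribed graph, for instance the complete one. Also, Theorem \ref{t-oneway} concerns guarantees that are the same on all links. We do not know an analogue of Theorem \ref{t-main} for arbitrary one-way patterns.

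\begin{thebibliography}{99}

\bibitem{CS} F. Cucker and S. Smale, ``Emergent behavior in flocks,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007.

\bibitem{HL} S.-Y. Ha and J.-G. Liu, ``A simple proof of the Cucker--Smale flocking dynamics and mean-field limit,'' \emph{Commun. Math. Sci.}, vol. 7, 2009.

\bibitem{ABR} F. Ancona, M. Bentaibi, and F. Rossi, ``Consensus and flocking under communication failure,'' arXiv:2407.10306, 2024.

\bibitem{BF} B. Bonnet and \'E. Flayac, ``Consensus and flocking under communication failures for a class of Cucker--Smale systems,'' \emph{Systems Control Lett.}, vol. 152, 2021.

\bibitem{CCP1} C. Cicolani, E. Continelli, and C. Pignotti, ``First and second-order Cucker--Smale models with non-universal interaction, time delay and communication failures,'' arXiv:2407.06647, 2024.

\bibitem{ABR2} F. Ancona, M. Bentaibi, and F. Rossi, ``Exponential convergence of multiagent systems with lack of connection,'' arXiv:2510.11334, 2025.

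\bibitem{CCP2} C. Cicolani, E. Continelli, and C. Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{CDMS} E. Canale, F. Dalmao, E. Mordecki, and M. Souza, ``Robustness of Cucker--Smale flocking model,'' arXiv:1405.0317, 2014.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013.

\bibitem{Moreau} L. Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Automat. Control}, vol. 50, 2005.

\bibitem{BCGR} M. Bentaibi, L. Caravenna, J.-P. A. Gauthier, and F. Rossi, ``Consensus of multiagent systems under communication failure,'' arXiv:2410.10486, 2024.

\bibitem{MG} S. Martin and A. Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013. Numbering as in arXiv:1105.2755.

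\bibitem{LS} L. Lov\'asz and M. Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. 31st IEEE Symposium on Foundations of Computer Science}, 1990.

\bibitem{MT} S. Motsch and E. Tadmor, ``A new model for self-organized dynamics and its flocking behavior,'' \emph{J. Stat. Phys.}, vol. 144, 2011.

\end{thebibliography}

\end{document}
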